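# Convex Group Clustering in Three Dimensions Needs a Near-Quadratic Exponent under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by *total within group distance* (TWGD) divides $n$ points into $p$ groups so as to minimise the sum of the distances inside the groups. Estivill-Castro proposed requiring the groups to have disjoint convex hulls. Exhaustive search then takes time $n^{O(p)}$ in the plane. In three dimensions it takes time $n^{O(p^2)}$, because every pair of groups may need its own separating plane. We ask whether this quadratic exponent can be avoided.

Assume the Satisfiability Hypothesis, that 3-SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$. We prove that, for every $\varepsilon>0$, no algorithm approximates the three-dimensional problem within a factor $n^{1-\varepsilon}$ in time $2^{p^{O(1)}}n^{O(p^{2-\varepsilon})}$. Without any hypothesis, we prove that approximating the unit-weight problem in three dimensions is equivalent to binary constraint satisfaction with $\Theta(p^2)$ constraints, up to a factor $\log p$ in the exponent and a factor depending only on $p$ in the running time. The equivalence holds both for the ratio $1+\varepsilon$ and for the ratio $n^{1-\varepsilon}$.

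KEYWORDS: clustering, convex hulls, computational geometry, problem complexity, constraint satisfaction.

## 1 Introduction

Spatial clusters are often expected to occupy separate convex regions. Criteria based on representatives deliver such regions automatically. The criterion that adds up all distances inside the groups, also called min-sum clustering, does not. Estivill-Castro [10] therefore imposed convexity as a constraint. He showed that the resulting problem is NP-hard in the plane, gave an interchange heuristic, and suggested that the constraint might help in the design of approximation schemes.

**Definition 1.1** *Let $X\subset\Re^m$ be a set of $n\ge p$ points with rational coordinates. A partition $P=X_1|\ldots|X_p$ into non-empty groups is* CH-DISJOINT *if the convex hulls of the groups are pairwise disjoint. Its cost is*

$$\mathrm{TWGD}(P)=\sum_{k=1}^p\ \sum_{\{x,y\}\subset X_k} d(x,y),$$

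*where $d$ is the Euclidean distance. We write $\mathrm{OPT}(X,p)$ for the least cost of a* CH-DISJOINT *partition.*

Here we consider $m=3$, as for geo-referenced data with an altitude or a time. A CH-DISJOINT partition is specified by one plane for each pair of groups. Since $p$ representatives take only $3p$ numbers to describe, and these planes take $\Theta(p^2)$, one may suspect that most of the planes could be found cheaply once a few have been guessed. Our question is whether the exponent of $n$ really has to grow like the number of *pairs* of groups. We answer it as follows.

1. In $\Re^3$, $p$ groups can encode an arbitrary system of $\Omega(p^2)$ binary constraints, with a gap of $n^{1-\varepsilon}$ in the cost. A domain of size $D$ requires $n=D^{O(\log p)}$ points (Theorem 3.1).
2. Under the Satisfiability Hypothesis, the exponent $p^2$ therefore cannot be lowered to $p^{2-\varepsilon}$, even for an $n^{1-\varepsilon}$-approximation (Corollary 3.2).
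3. Conversely, a $(1+\varepsilon)$-approximation in $\Re^3$ reduces to solving $2^{O(p^2\log p)}$ times polynomially many systems of $O(p^2)$ binary constraints (Theorem 4.1).

Section 2 reviews earlier work and states the hypothesis. Section 3 contains the lower bound, and Section 4 the converse. Section 5 lists what remains open.

**Notation:** We put $[q]=\{0,\ldots,q-1\}$. All points have unit weight. The number $\varepsilon\in(0,1)$ is fixed, and hidden constants may depend on it. Running times omit a factor polynomial in the length of the input.

## 2 The number of partitions and the cost of searching them

Alon and Onn [1] determined the maximum number of CH-DISJOINT partitions for fixed $p\ge3$. It is $\Theta(n^{6p-12})$ in the plane and $\Theta(n^{m\binom p2})$ for $m\ge3$. Planar partitions can be enumerated in time $n^{O(p)}$ [4]. In $\Re^3$ one can try all $O(n^3)$ splits by a plane for every pair of groups, in time $n^{O(p^2)}$. The graph explored by the interchange heuristic also changes with the dimension: it is connected in the plane, but may have isolated vertices in $\Re^3$ [11]. Neither fact gives a lower bound on the complexity of optimisation.

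The closest lower bound that we know is due to Cohen-Addad, de Mesmay, Rotenberg and Roytman [8]. From the Exponential Time Hypothesis (ETH) they derived a bound of $n^{\Omega(p)}$ for the $p$-median problem with given candidate centres in $\Re^4$, and in $\Re^3$ with penalties. Such problems never need a superlinear exponent, since one can try all sets of centres. We know of no earlier superlinear lower bound on the exponent for CH-DISJOINT clustering.

Two approximation results put our bound in context. First, *unrestricted* TWGD has a $(1+\varepsilon)$-approximation in time $f(p,\varepsilon)\,n^{1+o(1)}$ [13]. Second, the restricted problem has a simple $O(n)$-approximation in polynomial time. Take a constant-factor solution to the $p$-median problem with centres in $X$ [5], and assign each point to its nearest centre, breaking ties by index. The groups are CH-DISJOINT and cost at most $n$ times the median cost, while the optimal median cost is at most $\mathrm{OPT}(X,p)$.

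A *binary CSP* consists of variables over a domain of size $D\ge2$ and $M$ constraints, each listing the allowed values of a pair of variables. Every variable occurs in some constraint.

ETH has been reported to be false [17], and we do not use it. Our reductions are unconditional. To read them as lower bounds we use the weaker hypothesis of Stearns and Hunt [19] (see also [16]), in this form.

**Satisfiability Hypothesis (SH).** *For no $\varepsilon>0$ can 3-SAT with $M$ clauses be decided in time $2^{O(M^{1-\varepsilon})}$.*

Several ingredients below are borrowed. Embedding a CSP by routing its variables is due to Marx [14], and Curticapean et al. [9] use Beneš networks for this purpose. Placing thin bodies along the two rulings of the surface $z=xy$ goes back to Chazelle [6]. What we add is a way for the convexity of such a body to transmit information between distant contacts, and a way to force the bodies into position with only $O(p)$ obstacles.

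## 3 In three dimensions, $p$ groups encode $p^2$ constraints

**Theorem 3.1** *Given a binary CSP with $M$ constraints and domain size $D$, and a power of two $q\ge2$, one can construct in time $D^{O(\lceil M/q^2\rceil\log q)}$ a set $X\subset\Re^3$, an integer $p=O(q)$ and a number $B$ with the following properties. Here $n=|X|$.*

*(a) If the CSP is satisfiable, then $\mathrm{OPT}(X,p)\le B$.*

*(b) Otherwise, $\mathrm{OPT}(X,p)>n^{1-\varepsilon}B$.*

*The points are distinct, and their coordinates are rationals with $O(\log n)$ bits.*

**Corollary 3.2** *Consider algorithms that approximate $\mathrm{OPT}(X,p)$ in $\Re^3$ within a factor $n^{1-\varepsilon}$.*

*(a) Under SH, none runs in time $2^{p^{O(1)}}n^{O(p^{2-\varepsilon})}$.*

*(b) Unless $\mathrm{FPT}=\mathrm{W}[1]$, none runs in time $f(p)\,n^{O(1)}$ with $f$ computable.*

The proof is by component design. We turn the CSP into a flow problem and draw its network on $O(q)$ rows and columns. Each row and each column then becomes one group, with the rows passing above the columns. At a node of the network, the row clears the column only if the outflow is at least the inflow.

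### From constraints to flows

Call the elements of $[q]^2$ *cells*. Consider three strictly increasing partial maps of $[q]$:

$$a\mapsto a+1\ \ (a<q-1),\qquad a\mapsto 2a\ \ (a<q/2),\qquad a\mapsto 2a-q+1\ \ (a\ge q/2).$$

Together, the last two rotate the bits of $a$. Applying one of the three maps to one coordinate of a cell gives six *moves*, and the identity is a seventh. Two cells are adjacent if a move takes one to the other.

A *layout* of a CSP assigns a set $V(c)$ of variables to each cell $c$. The two variables of each constraint must lie together in some $V(c)$, and the cells holding any given variable must form a connected set. The *load* of the layout is $\max_c|V(c)|$.

**Lemma 3.3** *A layout of load $O(\lceil M/q^2\rceil\log q)$ can be found in time polynomial in $M$ and $q$.*

**Proof:** Beneš [2] showed that every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ permutations, each changing only one bit position, with the positions taken in the order $1,\ldots,\ell,\ldots,1$. The decomposition can be computed in time polynomial in $2^\ell$.

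Apply this to the $2\log_2q$ bits of a cell. Rotations bring the required bits in turn to the last place of their coordinate, where flipping them is a step between adjacent cells. Hence every permutation of the cells is a composition of $O(\log q)$ permutations, each sending every cell to itself or to a neighbour.

Give each cell $\Delta=\lceil2M/q^2\rceil$ slots, and put the $2M$ occurrences of variables into distinct slots. Define two permutations of the slots, both fixing the empty ones. The first cycles through the occurrences of each variable. The second exchanges the two occurrences in each constraint. Each defines a $\Delta$-regular bipartite multigraph on two copies of the cells, which splits into $\Delta$ permutations of the cells by König's theorem.

Route these $2\Delta$ permutations, and add the variable of each slot to $V(c)$ for every cell $c$ on its two routes. This is a layout of load $O(\Delta\log q)$. □

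A *pattern* is an acyclic digraph $\Gamma$ with in-degrees and out-degrees at most two, in which every arc $e$ carries two strictly increasing partial maps $\alpha_e,\beta_e$ of $[q]$. Its *network* has the nodes $(v,a,b)$, for $v$ a vertex of $\Gamma$ and $a,b\in[q]$. An arc $e=uv$ gives the arcs

$$(u,a,b)\to(v,\alpha_e(a),\beta_e(b)),$$

whenever both maps are defined. Each arc of the network is given a non-empty finite set of integers. A *flow* picks a value from every set so that outflow equals inflow at every node. Values may be negative.

**Lemma 3.4** *From a layout of load $\lambda$ one can construct a pattern with 28 vertices, and value sets for its network, such that a flow exists if and only if the CSP is satisfiable. All values are at most $D^{7\lambda}$ in absolute value, and the time is polynomial in $q$, $M$ and $D^\lambda$.*

**Proof:** Put $A=D^\lambda$ and number the moves $r=0,\ldots,6$. Make a left and a right copy of every cell. If move $r$ takes $c$ to $c'$, join the left copy of $c$ to the right copy of $c'$ by an edge of type $r$. On this edge, encode the assignments to $V(c)\cap V(c')$ by distinct digits in $[A]$. Each copy meets at most one edge of each type.

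For a copy of $c$, consider an assignment to $V(c)$ that satisfies all constraints within $V(c)$. It determines the number $\sum_r d_rA^r$, where $d_r$ is the digit on the edge of type $r$, or $0$ if that edge is absent. Let $T$ be the set of these numbers. We add the unattainable value $A^7$ to keep $T$ non-empty.

The pattern consists of two paths $u_0\to\cdots\to u_{13}$ and $v_0\to\cdots\to v_{13}$, whose arcs carry identity maps, and of the rungs $u_r\to v_r$ and $u_{r+7}\to v_{r+7}$, which carry move $r$. The $u$-paths of the network represent left copies and the $v$-paths right copies. The value sets are:

- $\{dA^r:d\in[A]\}$ on $u_r\to v_r$, and its negative on $u_{r+7}\to v_{r+7}$;
- $-T$ on $u_6\to u_7$ and $T$ on $v_6\to v_7$, with the set $T$ of the copy concerned;
- all integers of absolute value less than $A^7$ on the other arcs.

In a flow, conservation at the first seven nodes of a path says that the digits on its rungs come from a valid assignment to $V(c)$. These assignments agree along all edges, so by connectivity they form a solution of the CSP.

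Conversely, a solution provides digits for the first seven rungs. Use their negatives on the other seven, and the resulting partial sums on the paths. □

From now on, $Q\ge2$ is an upper bound on $q$ and on the absolute values in the value sets. We call a rational number *short* if it has $O(\log Q)$ bits.

### Drawing the network

Place the nodes of a digraph at distinct points of $\mathbb Z^2$. The nodes with first coordinate $i$ form *row* $i$, and those with second coordinate $j$ form *column* $j$. Rows and columns are called *lines*. The *position* of a point along a line is its other coordinate.

An arc from $(i,j)$ to $(i',j')$ has its *corner* at $(i,j')$. The corner is an *end* of the tail in row $i$, and an *end* of the head in column $j'$. We may add *dummy ends* at non-integer positions.

The drawing is *nested* if the following holds on every line, with $k_1<\cdots<k_r$ the positions of its nodes. The node at $k_s$ has exactly two ends on that line, a *near* end $t_s$ and a *far* end $t'_s$, and

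$$k_s-1\le t_s<k_s,\qquad t_1<k_1<t_2<k_2<\cdots<t_r<k_r<t'_r<\cdots<t'_1. \tag{1}$$

In particular, corners are distinct from each other and from nodes.

**Lemma 3.5** *Take a pattern of constant size, and subdivide every arc of its network twice. The resulting digraph has a nested drawing in which all positions are multiples of $1/(2q)$ of absolute value $O(q)$.*

**Proof:** At each vertex of $\Gamma$, label the outgoing arcs *near* or *far*, using each label at most once. Do the same for the incoming arcs. Number the vertices and arcs of $\Gamma$ by distinct integers $\tau=O(1)$ so that $\tau(u)<\tau(e)<\tau(v)$ for every arc $e=uv$. Put

$$\pi_v(a)=10q\,\tau(v)+4a,\qquad \pi_e(a)=10q\,\tau(e)-4a.$$

The integers within $4q$ of $10q\tau$ form a *band*, and the bands are disjoint.

Place $(v,a,b)$ at $(-\pi_v(a),\pi_v(b))$. An arc of type $e$ from $(u,a,b)$ to $(v,a',b')$ has become a path with four nodes. Their second coordinates are

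$$\begin{array}{ll}
\pi_u(b),\ \ \pi_e(b),\ \ \pi_e(b)-1,\ \ \pi_v(b') &\text{if $e$ is far at $u$},\\
\pi_u(b),\ \ \pi_u(b)-1,\ \ \pi_e(b),\ \ \pi_v(b') &\text{if $e$ is near at $u$}.
\end{array}$$

Their first coordinates are the negatives of

$$\begin{array}{ll}
\pi_u(a),\ \ \pi_e(a),\ \ \pi_e(a)-1,\ \ \pi_v(a') &\text{if $e$ is far at $v$},\\
\pi_u(a),\ \ \pi_e(a),\ \ \pi_v(a')+1,\ \ \pi_v(a') &\text{if $e$ is near at $v$}.
\end{array}$$

The *kind* of a node is the vertex of the subdivided pattern that it comes from. Either coordinate of a node determines its kind and the corresponding index. So the nodes are distinct. Those on one line are of one kind, lie in one band, and are at least 4 apart.

Each step in the four sequences either subtracts 1, or jumps to a later band by an order-reversing map. The former gives an end at position $k_s-1$. The latter gives ends beyond all nodes of the line, in reverse order. This holds for rows, and also for columns, where we follow the steps backwards and negate the coordinates. By the labelling, each kind has at most one step of each sort leaving it in the first two sequences, and at most one of each sort entering it in the last two.

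Finally, put a missing near end at $k_s-\frac12$, and insert the missing far ends in the order required by (1). A line has at most $q$ nodes, so non-integer multiples of $1/(2q)$ suffice. □

Subdivided arcs inherit their value sets, so the flow problem is unchanged. Dummy ends receive the value set $\{0\}$. The next lemma is the reason for nesting: it lets one convex body test all the nodes of a line without interference.

**Lemma 3.6** *On each line one can assign short numbers $\phi(t)$ to the ends so that, for all ends $t<t'$ and all integers $k$ with $t<k<t'$,*

$$\phi(t')-\phi(t)+k(t'-t)\ge0,$$

*with equality exactly when $(t,k,t')=(t_s,k_s,t'_s)$ for some $s$.*

**Proof:** Let $m_s=(t'_s+t'_{s+1})/2$. Define affine functions by

$$L_1(t)=-k_1t,\qquad L_{s+1}(t)=L_s(t)+(k_{s+1}-k_s)(m_s-t).$$

Then $L_s$ has slope $-k_s$. Put $\phi=L_s$ at $t_s$ and at $t'_s$.

If $\sigma>s$, both ends of node $\sigma$ lie to the left of $m_s,\ldots,m_{\sigma-1}$, so $L_\sigma>L_s$ there. If $\sigma<s$, the end $t'_\sigma$ lies to the right of $m_\sigma,\ldots,m_{s-1}$, and again $L_\sigma>L_s$ there. Thus $\phi>L_s$ at every end to the right of $t_s$, except at $t'_s$.

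Now let $t$ be an end of node $s$. The slope of $\phi$ from $t$ to $t'$ is at least $-k_s$, with equality only for $(t,t')=(t_s,t'_s)$. Every integer $k>t$ satisfies $k\ge k_s$, and the claim follows. □

### The geometric components

Let $\kappa=O(q)$ be the number of lines.

**Lemma 3.7** *In time $Q^{O(1)}$ one can construct a set of blue points and $5\kappa-3$ red segments in $\Re^3$, all pairwise disjoint and with short coordinates, with the following properties.*

*(i) If a flow exists, the blue points have a* CH-DISJOINT *partition into $\kappa$ groups whose hulls miss all red segments.*

*(ii) Suppose that the blue points have a* CH-DISJOINT *partition into at most $\kappa$ groups, and that each red segment has a point outside all the hulls. Then a flow exists.*

**Proof:** We use two small positive parameters. We first fix $\delta$. We then argue for all sufficiently small $\omega$, and choose a short $\omega$ at the end. Row $i$ will follow the straight line $x=i$, $z=iy$, and column $j$ the straight line $y=j$, $z=jx$. We call $x=i$ the *plane of row $i$*, and $y=j$ the *plane of column $j$*.

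*Value components.* Consider a corner $(i,j)$ with values $v_1<\cdots<v_N$. It receives blue points numbered $s=0,\ldots,N$.

- Those with $s\ge1$ are *row points* of row $i$, with row value $v_s$.
- Those with $s\le N-1$ are *column points* of column $j$, with column value $v_{s+1}$.

A dummy end is treated as a corner with $N=1$ and $v_1=0$. It receives only point $1$ if it lies in a row, and only point $0$ if it lies in a column.

For $t<k<t'$ write $\rho(t,k,t')=(k-t)(t'-k)/(t'-t)$. Take a row point or column point at an end $t$ of its line, and let $\rho$ be this quantity for the node that the end belongs to. Define

$$\phi^*=\begin{cases}\phi(t)-\delta r/\rho&\text{at a near end},\\ \phi(t)+\delta r/\rho&\text{at a far end},\end{cases}
\qquad
r=\begin{cases}\text{row value}+\frac14&\text{in a row},\\ -\,\text{column value}&\text{in a column}.\end{cases}$$

For point $s$ at $(i,j)$, put $\zeta=j^3-i^3+\delta^2s$. If it is a row point, put $\xi=\phi^*-j^2$, using the row's $\phi^*$. If it is a column point, put $\eta=i^2-\phi^*$, using the column's $\phi^*$. The point is placed at

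$$(\,i+a,\ \ j+b,\ \ ij+ja+ib+\omega^3\zeta\,).$$

Here $a=\omega^3\xi$ for a row point and $a=\omega$ otherwise. Likewise, $b=\omega^3\eta$ for a column point and $b=\omega$ otherwise.

Thus the row points of row $i$ are within $O(\omega^3)$ of its plane, and all other points of value components are at distance at least $\omega$ from it. The same holds for columns.

*Heights.* The function $H_{ij}=z-jx-iy+ij$ vanishes on the tangent plane of $z=xy$ above $(i,j)$. Substitution gives

$$\frac{H_{ij}}{\omega^3}=\begin{cases}\zeta+(t-j)\xi&\text{at a row point of row $i$ with position $t$},\\ \zeta+(t-i)\eta&\text{at a column point of column $j$ with position $t$}.\end{cases}$$

Call this number the *height* of the point at the crossing $(i,j)$. Let $k$ be the position of the crossing on the line concerned. Two points of that line with positions $t<k<t'$ form a *chord*. The height of the chord is the linear interpolation of their heights, evaluated at $k$.

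Linear interpolation of the cube function between $t$ and $t'$ gives $k^3+(k-t)(t'-k)(t+k+t')$. The height of a chord is therefore

$$j^3-i^3\ \pm\ \rho(t,k,t')\bigl(\phi^*(t')-\phi^*(t)+k(t'-t)\bigr)+e,\qquad 0\le e\le3Q\delta^2, \tag{2}$$

with the plus sign in a row and the minus sign in a column.

Call a height minus $j^3-i^3$ an *excess*. By (2) and Lemma 3.6, we can fix a short $\delta$ such that $3Q\delta^2<\delta/4$ and the following hold.

**(H1)** Suppose that $(i,j)$ is a node, and that a chord joins its two ends on one line, with values summing to $F$. The excess of the chord is $\delta(F+\frac12)+e$ in the row, and $\delta F+e$ in the column.

**(H2)** Every other chord has excess greater than $\delta(2Q+1)$ if it is in a row, and less than $-\delta(2Q+1)$ if it is in a column.

*Anchor components.* Let the integer $R=O(q)$, $R\ge1$, bound the absolute values of all positions. Consider three parallel, non-coplanar straight lines:

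$$\begin{array}{lll}
\Lambda_1:&x+y=-4R,&z=4R(x-y),\\
\Lambda_2:&x+y=-4R,&z=4R(x-y)+1,\\
\Lambda_3:&x+y=-4R-1,&z=4R(x-y).
\end{array}$$

The plane of each row or column meets them in three points. We colour these points blue and call their triangle the *anchor* of that row or column.

The vertices of a row anchor have $y\le-3R$, $z\ge8R^2$ and $|xy|\le6R^2$. Those of a column anchor have $x\le-3R$, $z\le-7R^2$ and $|xy|\le6R^2$. So $z>xy$ at the former and $z<xy$ at the latter. Each anchor misses the planes of all other rows and columns. The anchors occur in the same order along all three $\Lambda$'s.

*Obstacle components.* Let $w=(1,-1,8R)$ be the direction of the $\Lambda$'s. The red segments are $[g-\omega^4w,\ g+\omega^4w]$, for the following centres $g$:

- the midpoints between consecutive anchor vertices on each $\Lambda$;
- for each anchor, the two points at distance $\omega^2$ from its centroid in the directions normal to its plane.

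This makes $3(\kappa-1)+2\kappa$ disjoint segments. Each is at distance at least $\omega^2/2$ from the plane of every row and column, so it contains no blue point.

*Proof of (i).* Give each line its anchor vertices and the points at its dummy ends. If an arc has flow $v_\sigma$, give the points $s\ge\sigma$ of its corner to the row and the others to the column. The row then holds only row values at least $v_\sigma$, and the column only column values at most $v_\sigma$.

Each group lies within $O(\omega^3)$ of its plane. Hence it misses the red segments, distinct rows are separated, and so are distinct columns.

It remains to separate row $i$ from column $j$. Choose a height $\theta$ whose excess is

- $\delta(F+\frac14)$, if $(i,j)$ is a node with inflow and outflow $F$;
- $\delta^2(\sigma-\frac12)$, if $(i,j)$ is the corner of an arc with flow $v_\sigma$;
- $0$ otherwise.

By (H1) and (H2), all chords held by the row are higher than $\theta$ at this crossing. So are any points that it holds at the crossing itself. Consequently there is a slope $\mu$ such that each of its value points, at position $t$, has height greater than $\theta+\mu(t-j)$. Indeed, points with $t<j$ bound $\mu$ from below, points with $t>j$ bound it from above, and the condition on chords says that the bounds are compatible.

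Symmetrically, there is a slope $\mu'$ such that each value point held by the column has height less than $\theta+\mu'(t-i)$. For small $\omega$, the affine function

$$H_{ij}-\omega^3\bigl(\theta+\mu(y-j)+\mu'(x-i)\bigr)$$

is then positive at the row's value points and negative at the column's. It has the same signs at their anchors, because $H_{ij}=z-xy$ there. This proves (i).

*Proof of (ii).* Any two anchor vertices on one $\Lambda$ have an entire red segment between them, so they belong to different groups. There are thus exactly $\kappa$ groups, each with one vertex on each $\Lambda$. Disjoint segments joining two parallel straight lines preserve order. Hence each group contains one whole anchor, and we name the group after its row or column.

Suppose that a group contains a value point $E$ at distance at least $\omega$ from its plane. Consider the red segment next to its anchor, on the side of $E$. Through any point of this segment, draw the plane parallel to the anchor. It cuts the tetrahedron spanned by $E$ and the anchor in a triangle whose vertices are within $O(\omega)$ of those of the anchor. The red point is within $O(\omega^2)$ of the anchor's centroid, so it lies in this triangle. The hull then contains the whole red segment, a contradiction. Therefore each row holds only its own row points, and each column only its own column points, besides their anchors.

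At a corner, point $N$ belongs to the row and point $0$ to the column. Let $\sigma$ be the least index held by the row, and give the arc the value $v_\sigma$. The row holds a point of row value $v_\sigma$. The column holds point $\sigma-1$, whose column value is also $v_\sigma$.

We claim that outflow is at least inflow at every node $(i,j)$. If not, the outflow is smaller by at least 1. By (H1), the row then holds a chord $E_1E_2$ that is strictly lower at $(i,j)$ than a chord $G_1G_2$ held by the column.

As $\omega\to0$, these chords tend to segments of the two rulings through $(i,j,ij)$, each having that point in its interior. Their projections to the $xy$-plane therefore cross. Let $S\in E_1E_2$ and $S'\in G_1G_2$ be the points above the intersection. Then $S'-S=(0,0,h)$, where $h=H_{ij}(S')-H_{ij}(S)$. The ratio $h/\omega^3$ tends to the difference of the chord heights, which is positive.

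Let $U$ be a vertex of the row's anchor. The vectors $E_2-E_1$, $U-S$ and $G_2-G_1$ tend to a basis. Write

$$(0,0,1)=c_1(E_2-E_1)+c_2(U-S)+c_3(G_2-G_1).$$

The coefficients are bounded, and $c_2$ tends to $1/(z_U-iy_U)>0$. For small $\omega$, the point

$$S'-hc_3(G_2-G_1)=S+hc_1(E_2-E_1)+hc_2(U-S)$$

lies both on the segment $G_1G_2$ and in the triangle $E_1E_2U$. The two hulls meet, a contradiction.

This proves the claim. Total outflow equals total inflow, so equality holds at every node, and we have a flow.

*Choice of $\omega$.* The facts needed about the configuration are all statements that two convex hulls of blue points or red endpoints do, or do not, intersect. For a configuration spanning $\Re^3$, such statements are determined by the signs of the orientation determinants of quadruples of points [3].

Each determinant is a polynomial in $\omega$ of bounded degree with short coefficients. Its sign is therefore constant on an interval $(0,Q^{-C}]$, for an absolute integer constant $C$. We take $\omega=Q^{-C}$. □

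### From obstacles to costs

**Proof of Theorem 3.1:** Apply Lemmas 3.3 to 3.7, with $Q=D^{O(\lceil M/q^2\rceil\log q)}$. Put $p=6\kappa-3$. The set $X$ consists of the blue points and, on each red segment, a *clump* of $W$ equally spaced points of diameter at most $W^{-2}$.

Let $d_0$ be the least distance from a red segment to a blue point or to another red segment. Since the coordinates are short, $d_0\ge Q^{-O(1)}$.

If the CSP is satisfiable, take the $\kappa$ groups of Lemma 3.7(i) and one group for each clump. A clump costs at most 1. The total cost is thus at most some $B=Q^{O(1)}$ that does not depend on $W$.

Conversely, suppose that a CH-DISJOINT partition costs less than $Wd_0/p$. For each clump, some group contains at least $W/p$ of its points. That group contains nothing outside the clump, as one such point would cost at least $Wd_0/p$. This accounts for $5\kappa-3$ distinct groups. The blue points lie in the remaining $\kappa$ groups, whose hulls miss a point of every red segment. By Lemma 3.7(ii), the CSP is satisfiable.

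For a suitable constant $c$, we have $d_0/(pB)\ge Q^{-c}$ and $W\le n\le WQ^c$. Take $W=Q^{\lceil3c/\varepsilon\rceil}$. In the unsatisfiable case,

$$\mathrm{OPT}(X,p)/B\ \ge\ WQ^{-c}\ \ge\ nQ^{-2c}\ >\ n^{1-\varepsilon}.\qquad\square$$

**Proof of Corollary 3.2:** We use the construction with $\varepsilon/2$, so that an $n^{1-\varepsilon}$-approximation distinguishes the two cases.

(a) Suppose that the running time is $2^{p^c}n^{O(p^{2-\varepsilon})}$, with $c\ge1$. A 3-CNF formula with $M$ clauses gives a binary CSP with at most $3M$ constraints and $D=7$, by introducing a variable for the satisfying assignments of each clause. Choose $q=\Theta(M^{1/(2c)})$. The logarithm of the total running time is

$$O\bigl(\sqrt M+Mq^{-\varepsilon}\log q\bigr),$$

which contradicts SH.

(b) The $k$-Clique problem on $D$ vertices is a binary CSP with variables $x_0,\ldots,x_{k-1}$. Choose a power of two $q$ with $k\le q<2k$. Put $V(a,b)=\{x_a,x_b\}$ for $a,b<k$, and leave the other cells empty. This is a layout of load 2. Using it in place of Lemma 3.3 gives $p=O(k)$ and $n=(kD)^{O(1)}$. □

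## 4 Approximating optimal CH-DISJOINT partitions with $p^2$ constraints

We now show that three-dimensional clustering is no harder to approximate than the systems that it encodes.

**Theorem 4.1** *For $X\subset\Re^3$, a* CH-DISJOINT *partition of cost at most $(1+\varepsilon)\mathrm{OPT}(X,p)$ can be computed in time $2^{O(p^2\log p)}$, up to polynomial factors, given an oracle that solves binary CSPs with $O(p^2)$ constraints and domain size $n^{O(1)}$.*

There are $\binom p2$ planes to choose, and two difficulties. The cost is quadratic in each group. Also, checking every vertex of a group's region against every plane of that region would take $\Theta(p^3)$ constraints in all.

The first difficulty is met by the sampling argument of Inaba, Katoh and Imai [12], applied to a different kernel. For finitely supported probability measures, let $\mathcal E(\mu,\nu)$ be the mean distance between independent samples from $\mu$ and $\nu$. Euclidean distance is of negative type [18], which means that

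$$2\mathcal E(\mu,\nu)\ge\mathcal E(\mu,\mu)+\mathcal E(\nu,\nu). \tag{3}$$

We identify an $s$-tuple of points with its empirical measure, and define

$$g_{\nu,\ell}(x)=\ell\,\bigl(\mathcal E(x,\nu)-\tfrac12\mathcal E(\nu,\nu)\bigr).$$

This is non-negative by (3).

**Lemma 4.2** *Let $Y$ be a group of $\ell$ points. For every $s$-tuple $\nu$, the sum $\sum_{x\in Y}g_{\nu,\ell}(x)$ is at least the cost of $Y$. For some $\nu\in Y^s$, it is at most $1+1/s$ times that cost.*

**Proof:** Let $\mu$ be uniform on $Y$. The cost is $\ell^2\mathcal E(\mu,\mu)/2$, and the sum is $\ell^2(\mathcal E(\mu,\nu)-\mathcal E(\nu,\nu)/2)$. The first claim is (3). If $\nu$ consists of $s$ independent samples from $\mu$, then $\mathcal E(\mu,\nu)$ has mean $\mathcal E(\mu,\mu)$, and $\mathcal E(\nu,\nu)$ has mean $(1-1/s)\mathcal E(\mu,\mu)$. This gives the second claim. □

For the second difficulty, enclose $X$ in the interior of a tetrahedron. For every pair of group indices and each of the $O(n^3)$ ordered splits of $X$ by a plane, fix a *candidate* plane that realises the split and misses $X$. Each split is realised by an open set of planes. We can therefore choose the candidates in polynomial time so that they are in general position, together with the planes of the tetrahedron.

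Selecting one candidate for each pair defines a region $K_i$ for each group: the tetrahedron intersected with $p-1$ closed half-spaces. The sets $X\cap K_i$ have pairwise disjoint hulls, and they cover $X$ exactly when their sizes sum to $n$. Every CH-DISJOINT partition arises in this way.

The next lemma combines incremental construction [7] with local checking of convexity, in the spirit of [15].

**Lemma 4.3** *For each $i$ one can list $2^{O(p\log p)}$ scripts. A script consists of $O(p)$ tests, each involving $O(1)$ of the selected planes, and a face lattice whose vertices are named by triples of planes. If the tests hold, $K_i$ is a three-dimensional polytope with that face lattice. If $K_i$ has non-empty interior, the tests of some script hold.*

**Proof:** Start from the tetrahedron and insert the half-spaces one at a time. A script gives the order of insertion and, at each step, a proper subset $Z$ of the current vertices that is to be cut off. By general position, the polytopes are simple and no current vertex lies on the new plane.

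If $Z$ is non-empty, test that its vertices lie outside the new half-space, and that their neighbours not in $Z$ lie inside. The vertices of a polytope outside a half-space induce a connected subgraph. So the tests imply that $Z$ is exactly the set cut off. The new face lattice is then determined, with one new vertex for each edge leaving $Z$. Scripts for which this update is combinatorially impossible are discarded.

If $Z$ is empty, the script names one vertex. Test that it lies inside the half-space, and that none of its three neighbours is further in the direction of the outer normal. It is then a global maximum in that direction, so nothing is cut off.

We keep only scripts that create at most 18 vertices per step. Such a script exists whenever $K_i$ has non-empty interior. Indeed, with $t\ge1$ half-spaces besides the tetrahedron, the polytope has at most $2t+4$ vertices, each on three planes. One of the $t$ planes therefore carries at most $(6t+12)/t\le18$ vertices. Insert it last, and order the others recursively.

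Altogether $O(p)$ vertices are created, and each is deleted at most once, so there are $O(p)$ tests. A script is specified by the order, the deletion times and the named vertices. This leaves $2^{O(p\log p)}$ possibilities. □

**Proof of Theorem 4.1:** The case $n=p$ is trivial. Otherwise OPT lies between the least distance in $X$ and $n^2$ times the largest. Fix an integer $s=O(1/\varepsilon)$ with $(1+1/s)^2(1+2/s)\le1+\varepsilon$. Try as a budget $B$ every power of $1+1/s$ from the lower end of this range to four times its upper end. There are polynomially many. For each budget, try every choice of one script per group.

Put $u=B/(sn)$. For all $\nu\in X^s$, $1\le\ell\le n$ and $x\in X$, compute an integer $G_{\nu,\ell}(x)$ between $g_{\nu,\ell}(x)/u$ and $g_{\nu,\ell}(x)/u+2$.

The face lattice of $K_i$ determines a triangulation: triangulate each facet from its first vertex in a fixed order, and cone the facets not containing the first vertex of $K_i$ to that vertex. There are $O(p)$ simplices of all dimensions. Their relative interiors partition $K_i$, and each is determined by at most 12 planes.

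Build a CSP with a variable for each selected plane, a variable $(\nu_i,\ell_i)$ for each group, and running sums. Its constraints are the following.

1. The tests of all the chosen scripts hold.
2. The numbers of data points in the open simplices of $K_i$ add up to $\ell_i$, and $\sum_i\ell_i=n$.
3. The values $G_{\nu_i,\ell_i}(x)$, summed over all groups $i$ and all data points in the open simplices of $K_i$, total at most $(s+2)n$.

Running sums add one term at a time and range over $O(sn)$ integers. So there are $O(p^2)$ constraints of bounded arity, over domains of polynomial size. To make them binary, introduce for each constraint a variable ranging over its satisfying tuples.

By Lemmas 4.2 and 4.3, any solution gives a CH-DISJOINT partition of cost at most $u(s+2)n=(1+2/s)B$. By the same lemmas, some choice of scripts has a solution whenever $B\ge(1+1/s)\mathrm{OPT}$. The least successful budget is therefore at most $(1+1/s)^2\mathrm{OPT}$, and we return its partition. □

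The two reductions determine the order of growth of the exponent without any hypothesis.

**Corollary 4.4** *Let $\alpha$ be the infimum of the numbers $a\ge0$ such that binary CSPs with $M$ constraints can be solved in time $f(M)D^{O(M^a)}$ for some computable $f$. Then $2\alpha$ is the infimum of the numbers $a\ge0$ such that $\mathrm{OPT}(X,p)$ in $\Re^3$ can be approximated within $1+\varepsilon$ in time $f(p)\,n^{O(p^a)}$ for some computable $f$. The same holds with $n^{1-\varepsilon}$ in place of $1+\varepsilon$.*

**Proof:** By Theorem 4.1, an exponent $O(M^a)$ for CSPs gives an exponent $O(p^{2a})$ for the ratio $1+\varepsilon$, and hence for the ratio $n^{1-\varepsilon}$. Conversely, apply Theorem 3.1 with $\varepsilon/2$ and $q=\Theta(\sqrt M)$. An exponent $O(p^{2a})$ for the ratio $n^{1-\varepsilon}$ then gives an exponent $O(M^a\log M)$ for CSPs. □

## 5 Final Remarks

In three dimensions, requiring disjoint convex hulls makes TWGD much harder. The unrestricted problem has an approximation scheme that is almost linear in $n$ for each fixed $p$. Under SH, the restricted problem admits no polynomial improvement on the simple ratio $O(n)$ in time $2^{p^{O(1)}}n^{O(p^{2-\varepsilon})}$. The same lower bound holds in every higher dimension, by embedding $\Re^3$.

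Several questions remain.

1. Theorem 3.1 loses a factor $\log p$ in the exponent, and SH does not exclude an exponent that is $o(p^2)$. By Theorem 4.1, any algorithm with exponent $o(M)$ for binary CSPs would give such an exponent for approximate clustering in $\Re^3$.
2. Theorem 4.1 concerns approximation. We do not know whether exact optimisation reduces to $O(p^2)$ binary constraints.
3. Lemma 4.3 uses the linear complexity of three-dimensional polytopes. We have not determined the joint dependence of the exponent on $m$ and $p$, for which exhaustive search gives $O(mp^2)$.
4. Our hard instances contain collinear points. We have not proved the lower bound for points in general position.
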